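\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\LATE}{\mathrm{LATE}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lb}{\underline{\sigma}^2}

\begin{document}

\title{Estimating the variance and higher moments of LATEs across sites:
sharp bounds and optimal rates in multi-site experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-site experiments with imperfect compliance, a natural measure of effect
heterogeneity is the complier-weighted variance of sites' local average treatment
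effects (LATEs). De Chaisemartin and Deeb estimate a lower bound on this variance, and
conjecture that it is sharp given second moments. We prove their conjecture, and replace
their bound by a tighter one that uses $m$ units per arm and converges to the variance as
$m$ grows. We then estimate the variance itself, and every higher central moment of LATEs.
With bounded outcomes, we obtain the minimax rate, up to constants, for every number of
sites $n$, every $m$, and every bound on control-group take-up. Root-$n$ estimation of the
variance is possible if and only if $m\gtrsim\sqrt n$ under one-sided noncompliance, and if
and only if $m\gtrsim n/\log^3 n$ under two-sided noncompliance. When all first stages are
bounded away from zero, order $\log n$ units per arm are necessary and sufficient, and our
estimator is asymptotically as precise as if each site's LATE and first stage were observed.
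\end{abstract}

\bigskip
\noindent``Leur plus universelle qualit\'e, c'est la diversit\'e.''\\
\textit{``Their most universal quality is diversity.''}\\
---Michel de Montaigne, \textit{Essais}

\section{Introduction}

When a multi-site randomized controlled trial (RCT) has imperfect compliance, researchers
may ask whether compliers gain more from the treatment in some sites than in others, by how
much, and whether the distribution of those gains is skewed. The overall local average
treatment effect (LATE) weights each site by its share of compliers, so these questions
concern the central moments of site-specific LATEs under the same weights. Those moments are
hard to estimate. A site's LATE is the ratio of its intention-to-treat (ITT) effect to its
first stage. Both are measured with error, and the denominator can be close to zero.

\citet{dcd} obtain root-$n$ normal estimators of the variance and third central moment of
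site effects under perfect compliance. Under imperfect compliance, their Proposition~2 and
Theorem~4 cover a variance with different weights, and a lower bound on the complier-weighted
variance. They conjecture that the bound is sharp given the first two moments of ITTs and
first stages. The bound can be far from its target. If every site has a first stage of $0.3$,
it equals $30\%$ of the variance, however large the sites are.

This paper studies what can be learned about the complier-weighted moments themselves, from
$n$ sites with at least $m$ units in each arm. We obtain three sets of results.

First, for every $m\geq2$ we give a closed-form lower bound on the variance, and show that it
is sharp given the moments that it uses (Theorem~\ref{thm:bound}). The case $m=2$ proves the
conjecture. The bounds increase to the variance as $m$ grows, and in the example above three
units per arm close the gap. When LATEs lie in $[-B,B]$, we also find exactly how much the
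full distribution of the data can leave undetermined. The identified set has length at most
$B^2\tan(\pi/(4m))/m$ divided by the average first stage, and this length is attained
(Proposition~\ref{prop:width}).

Second, our main result gives the minimax rate for the $j$th central moment, for any
$j\geq2$, with bounded outcomes (Theorem~\ref{thm:minimax}). If control-group take-up is at
most $\alpha$ in every site, the rate is
\begin{equation}\label{eq:rate}
\mathcal R_j(n,m,\alpha)=\frac1{\sqrt n}+\frac{1}{\sqrt m\,n^{1/(2j)}}+\frac1{m\ell}
+\sqrt{\frac{\alpha}{m\ell^3}},
\qquad
\ell=\min\Big\{m,\ \log\big(e+n(\alpha+1/m)^j\big)\Big\}.
\end{equation}
The upper and lower bounds match for all $n$, $m$ and $\alpha$, including the logarithmic
factors. Always-takers turn out to be costly. They raise the site size needed to estimate the
variance at the root-$n$ rate from $\sqrt n$ to $n/\log^3n$.

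Third, these requirements are due to sites with very few compliers. If first stages are
bounded away from zero, order $\log n$ units per arm suffice for root-$n$ normal estimation of
each central moment, and a smaller order does not (Theorems~\ref{thm:oracle}
and~\ref{thm:clt}). Within-site noise then makes no contribution to the asymptotic variance.

\subsection*{Related literature and paper outline}

The closest work is \citet{dcd}, whose sampling framework and target variance we adopt.
\citet{rrn} and \citet{walters} measure LATE heterogeneity across sites with
random-coefficient models. \citet{hoshino} studies which designs identify quadratic
functionals of site means, a class that does not include our targets. To our knowledge, there
is no earlier minimax result for the moments of site-specific LATEs, and no earlier solution
to the conjecture.

Our bounds use the fact that polynomials of degree $m$ in a population mean can be unbiasedly
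estimated from $m$ draws \citep{halmos}. Bounding a latent distribution's features from
finitely many moments is also the approach of \citet{kw} in correspondence experiments, and of
\citet{ddl} and \citet{dgk} in panel logit models. In particular, \citet{ddl} combine sharp
bounds based on Hankel matrices with simpler bounds based on Chebyshev approximation, and
Section~\ref{sec:bounds} follows that pattern. Our problem has two latent variables and is a
variant of the matrix moment problem on $[0,1]$ \citep{ds}. We prove sharpness using a
sum-of-squares theorem in \citet{clr}.

Approximating a nonsmooth function by a polynomial near its singularity, and proving optimality
with two priors that have matching moments, is a method developed by \citet{lns}, \citet{cl},
\citet{jvhw} and \citet{wy}. Related arguments give rates for binomial mixtures
\citep{tkv,vkvk}. In that model, \citet{lhlc} derive the rates for piecewise polynomial
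functionals with interior breakpoints. Those results do not yield \eqref{eq:rate}, because our
functional is a ratio of two parameters that have different noise levels, and it is singular at
the boundary. To estimate the reciprocal of a first stage, we adapt the inverse sampling of
\citet{haldane}. \citet{aa} also exploit a known first-stage sign, to construct an unbiased
instrumental-variable estimator in a Gaussian model. Finally, \citet{bdpw} obtain exponentially
small biases for average effects in nonlinear panels, a phenomenon similar to the one behind
Theorem~\ref{thm:oracle}.

Section~\ref{sec:framework} sets out the framework. Section~\ref{sec:bounds} bounds the
variance when $m$ is fixed. Section~\ref{sec:estimation} presents the estimators and their
optimality. Appendix~\ref{app:inference} covers inference, and Appendix~\ref{app:proofs}
collects the proofs.

\section{General framework}\label{sec:framework}

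\subsection{Setup and target parameters}

Let $S$ denote a site. It has a weight $W(S)>0$ with finite mean, $N_0(S)$ units assigned to
control, and $N_1(S)$ units assigned to treatment. Let $w=W(S)/\E[W(S)]$ and $\E_w[R]=\E[wR]$,
and define $\Var_w$ accordingly. Unit $u$ of arm $z\in\{0,1\}$ has take-up $D_{z,u}$ and outcome
$Y_{z,u}$. We add a subscript $i$ when referring to the $i$th sampled site.

\begin{assumption}[Sampling]\label{ass:sampling}
The $n$ sites and their data are i.i.d., and $N_0,N_1\geq m\geq2$. Given $S$, the two arms are
independent i.i.d.\ samples from the site's population, observed under assignments $0$ and $1$
respectively. Moreover, $\E_w[Y_{z,1}^2]<\infty$ for both $z$.
\end{assumption}

\begin{assumption}[Instrument validity]\label{ass:late}
Take-up is binary, the outcome depends on assignment only through take-up, there are no defiers,
and almost every site has a positive share of compliers.
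\end{assumption}

\citet{dcd} show that i.i.d.\ sampling of units followed by complete randomization produces the
independent samples of Assumption~\ref{ass:sampling}. The data consist of the weights, arm sizes,
take-ups and outcomes, grouped by site. Site labels carry no further information.

Let
\[
F=\E[D_{1,1}-D_{0,1}\mid S]\in(0,1],\qquad I=\E[Y_{1,1}-Y_{0,1}\mid S],\qquad L=I/F
\]
be the site's first stage, ITT and LATE \citep{ia}. Let $\Theta_p=\E_w[FL^p]$, so that
$\FS=\Theta_0$ is the average first stage and $\LATE=\Theta_1/\FS$ is the overall LATE. Our
targets are
\begin{equation}\label{eq:kappa}
\kappa_j=\E_w\Big[\frac F{\FS}(L-\LATE)^j\Big]=\sum_{p=0}^j\binom jp\mu_p(-\mu_1)^{j-p},
\qquad \mu_p=\frac{\Theta_p}{\FS},\qquad j\geq2 .
\end{equation}
We write $\sigma^2=\kappa_2$. Under perfect compliance, $\kappa_2$ and $\kappa_3$ are the variance
and third central moment of sites' average treatment effects.

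\subsection{Moments that can be unbiasedly estimated}\label{sec:unbiased}

Pair the $u$th units of the two arms, and let $\xi_u=D_{1,u}-D_{0,u}$ and
$\eta_u=Y_{1,u}-Y_{0,u}$ for $u\leq m$. Given $S$, the vectors $(\xi_u,\eta_u)$ are i.i.d.\ with
mean $(F,I)$. Therefore,
\begin{equation}\label{eq:product}
\E[\xi_1\cdots\xi_g\,\eta_{g+1}\cdots\eta_{g+b}\mid S]=F^gI^b\qquad\text{whenever }g+b\leq m .
\end{equation}
Averaging this product over all orderings of the units within each arm gives an unbiased estimator
that uses the whole site. Thus, the data identify
\[
\mathcal M_m=\big(\E_w[F^gI^b]:\ b\leq2,\ 1\leq g+b\leq m\big).
\]
Let $\mathcal V_m$ be the linear span of the functions $(f,l)\mapsto f^g(fl)^b$ on $(0,1]\times\R$,
for $b\leq2$ and $0\leq g+b\leq m$. Knowing $\mathcal M_m$ amounts to knowing $\E_w[V(F,L)]$ for
every $V\in\mathcal V_m$. The difficulty is that $\sigma^2=\Theta_2/\FS-\LATE^2$ involves $fl^2$,
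which is not in $\mathcal V_m$.

\section{Bounding the variance of LATEs with few units per site}\label{sec:bounds}

\subsection{A sharp lower bound for every site size}

Let $d=\lfloor(m-1)/2\rfloor$. Let $\omega(f)=1$ if $m$ is odd, and $\omega(f)=1-f$ if $m$ is even.
Define
\[
Z=(1,F,\ldots,F^d,\ I,IF,\ldots,IF^{d-1})\trans,\qquad
H=\E_w[F\omega(F)ZZ\trans],\qquad h=\E_w[I\omega(F)Z],
\]
with $Z=1$ when $d=0$. The entries of $H$ and $h$ are linear in $\mathcal M_m$. With $H^+$ denoting
the Moore--Penrose inverse, our bound is
\begin{equation}\label{eq:lb}
\lb_m=\frac{\underline\Theta_m}{\FS}-\LATE^2,\qquad
\underline\Theta_m=\mathbf 1\{m\text{ even}\}\,\E_w[I^2]+h\trans H^+h .
\end{equation}
The term $h\trans H^+h$ is the explained sum of squares from a regression of $L$ on $Z$, weighted
by $wF\omega(F)$. This regression is feasible because the factor $F$ in the weights cancels the
denominator of $L$. For $m=2$ and $\E_w[F^2]<\FS$, \eqref{eq:lb} simplifies to
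\[
\lb_2=\frac{\E_w[(I-\LATE\,F)^2]}{\FS}
+\frac{\E_w[F(I-\LATE\,F)]^2}{\FS\,(\FS-\E_w[F^2])},
\]
which is the bound of \citet{dcd}.

\begin{theorem}[Sharp lower bounds]\label{thm:bound}
Suppose that Assumptions~\ref{ass:sampling} and~\ref{ass:late} hold and $\Theta_2<\infty$.
\begin{enumerate}
\item For a given distribution of $(w,F,L)$, the sequence $(\lb_m)_{m\geq2}$ is nondecreasing and
converges to $\sigma^2$, and
\[
0\leq\sigma^2-\lb_m\leq\frac{\Var_w(L)}{m^2\,\FS}.
\]
If $F\geq f_0$ almost surely for some $f_0\in(0,1)$, then $\lb_m\geq(1-4\rho^{2d})\sigma^2$, where
$\rho=(1-\sqrt{f_0})/(1+\sqrt{f_0})$. If $F$ takes at most $d$ values, then $\lb_m=\sigma^2$.
\item Suppose that no nonzero, nonnegative $V\in\mathcal V_m$ satisfies $V(F,L)=0$ almost surely.
Then every number larger than $\lb_m$ is the value of $\sigma^2$ in some data-generating process
(DGP) that satisfies the two assumptions and has the same $\mathcal M_m$.
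\item If $\Var_w(F)>0$, some DGP that satisfies the two assumptions has the same $\mathcal M_2$ and
$\sigma^2=\lb_2$.
\end{enumerate}
\end{theorem}

Point~3 is the conjecture of \citet{dcd}. Point~2 extends sharpness to every $m$. Its condition
holds, for instance, whenever the distribution of $(F,L)$ has an absolutely continuous component. As
in the conjecture, sharpness is relative to a set of moments, and the outcome's support is
unrestricted.

The gain from a third unit can be large. If $L$ and $F$ are independent under the weighted
distribution, \eqref{eq:gap} below gives
\[
\lb_2=\frac{\E_w[F^2]}{\FS}\,\sigma^2,\qquad
\lb_3=\frac{\E_w[F^2]^2}{\FS\,\E_w[F^3]}\,\sigma^2 .
\]
As an illustration, let $F$ be symmetric with mean $0.312$ and variance $0.010$, the values that
\citet{dcd} estimate for a public counseling program. Then $\lb_2$ is $34\%$ of the variance, and
$\lb_3$ is $93\%$ of it.

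\subsection{How much can the data leave undetermined?}

We now suppose that LATEs are bounded. Let $T_k$ be the Chebyshev polynomial defined by
$T_k(\cos\theta)=\cos k\theta$. For $k\geq1$, let
\begin{equation}\label{eq:cheb}
\gamma_k=\frac1k\tan\frac{\pi}{4k},\qquad
R_k(x)=-\gamma_kT_k\Big(\cos\frac\pi{2k}-\Big(1+\cos\frac\pi{2k}\Big)x\Big)=x-x^2P_k(x).
\end{equation}
By Lemma~\ref{lem:cheb} below, the last equality defines a polynomial $P_k$ of degree at most $k-2$,
with $P_1=0$.

\begin{proposition}[Worst-case length of the identified set]\label{prop:width}
Consider DGPs that satisfy Assumptions~\ref{ass:sampling} and~\ref{ass:late} and $|L|\leq B$. In all
of them,
\[
\left|\sigma^2-\left\{\frac{\E_w[I^2P_m(F)+B^2R_m(F)/2]}{\FS}-\LATE^2\right\}\right|
\leq\frac{B^2\gamma_m}{2\,\FS},
\]
and the term in braces is a function of $\mathcal M_m$. Conversely, two such DGPs with $N_0=N_1=m$
generate the same distribution of the data, and have variances that differ by exactly
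$B^2\gamma_m/\FS$.
\end{proposition}

Hence no finite site size guarantees point identification, and no other use of the data can improve
the constant $\gamma_m$. This constant falls quickly: it is $0.207$, $0.089$, $0.032$ and $0.008$ for
$m=2$, $3$, $5$ and $10$.

\section{Estimating the variance and higher moments of LATEs}\label{sec:estimation}

\subsection{Estimators}

Fix $j\geq2$ and suppose that $m\geq3j$. As $FL^p=I^p(1/F)^{p-1}$, we need a nearly unbiased
estimator of $1/F$ in each site. Form $3j$ disjoint blocks of $s=\lfloor m/(3j)\rfloor$ pairs. Choose
integers $a\geq1$ and $k\in\{1,\ldots,s\}$, and let $\Delta=24ka/s$.

In a first block, consider the random walk $X_t=\xi_1+\cdots+\xi_t$, and let
\[
\tau=\min\big\{s,\ \inf\{t:X_t=a\}\big\},\qquad M=1-X_\tau/a .
\]
Thus, $\tau$ counts the pairs needed for the treatment arm to have $a$ more takers than the control
arm, and $M\geq0$ is the relative shortfall if the block ends first. Wald's identity
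$\E[X_\tau\mid S]=F\,\E[\tau\mid S]$ gives
\begin{equation}\label{eq:wald}
\frac1F=\E\Big[\frac\tau a\Bigm|S\Big]+\frac{\E[M\mid S]}{F}.
\end{equation}
The last term matters only when $F$ is small. In that term, we replace $1/F$ by the polynomial
$\Delta^{-1}P_k(F/\Delta)$. To estimate this polynomial, form $k$ groups of $\lfloor s/k\rfloor$ pairs
in a second block, and replace each power $F^g$ by the product of the first $g$ group means of $\xi$.
Call the result $\widehat P$, and let
\[
\widehat G=\tau/a+M\widehat P .
\]

Using different blocks, compute $j-1$ copies $\widehat G_1,\ldots,\widehat G_{j-1}$ of this statistic,
and $j$ block means $\overline\eta_1,\ldots,\overline\eta_j$ of $\eta$. Let
\[
U_0=\frac1m\sum_{u=1}^m\xi_u,\qquad
U_p=\overline\eta_1\cdots\overline\eta_p\,\widehat G_1\cdots\widehat G_{p-1}\quad(1\leq p\leq j).
\]
For $1\leq p\leq j$, let $\widehat\mu_p$ be $\sum_iW_iU_{p,i}/\sum_iW_iU_{0,i}$ truncated to $[-1,1]$,
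or zero if the denominator vanishes, and let $\widehat\mu_0=1$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\kappa_j=\sum_{p=0}^j\binom jp\widehat\mu_p(-\widehat\mu_1)^{j-p}.
\end{equation}
It never divides by a site's estimated first stage. One may also average each $U_p$ over orderings of
the site's units. This preserves its conditional mean and cannot increase its conditional variance, so
the results below continue to hold.

\subsection{Optimal rates}

Fix $\overline w\geq1$ and $\phi\in(0,1)$. For $\alpha\in[0,1]$, let $\mathcal P(m,\alpha)$ be the set
of DGPs that satisfy Assumptions~\ref{ass:sampling} and~\ref{ass:late}, have potential outcomes in
$[0,1]$, and are such that
\[
\FS\geq\phi,\qquad w\leq\overline w\quad\text{and}\quad\Pp(D_{0,1}=1\mid S)\leq\alpha
\quad\text{almost surely}.
\]
Only the average first stage is bounded below. One-sided noncompliance corresponds to $\alpha=0$, and
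$\alpha=1$ leaves control-group take-up unrestricted. With $\Lambda=n(\alpha+1/m)^j$, we set
\begin{equation}\label{eq:tuning}
k=\max\Big\{1,\ \min\Big\{s,\Big\lfloor\frac{\log(e+\Lambda)}{10j}\Big\rfloor\Big\}\Big\},\qquad
a=\Big\lceil\sqrt{\alpha s/k}+\sqrt s\,n^{-1/(2j)}\Big\rceil .
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:minimax}
For every $j\geq2$, there are constants $0<c\leq C<\infty$ depending only on $(j,\overline w,\phi)$
such that, for all $n\geq1$, $m\geq2$ and $\alpha\in[0,1]$,
\[
c\,\mathcal R_j(n,m,\alpha)\ \leq\ \inf_{\widehat\kappa}\ \sup_{\mathcal P(m,\alpha)}
\E[(\widehat\kappa-\kappa_j)^2]^{1/2}\ \leq\ C\,\mathcal R_j(n,m,\alpha),
\]
where $\mathcal R_j$ is defined in \eqref{eq:rate} and the infimum is over all estimators. The upper
bound is attained by \eqref{eq:est}--\eqref{eq:tuning} if $m\geq3j$, and by the estimator zero
otherwise. The lower bound holds even with binary outcomes and equal weights.
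\end{theorem}

Two cases are of particular interest. For the variance under one-sided noncompliance, the second term
of \eqref{eq:rate} is dominated by the others, because $\sqrt y\lesssim1+y/\log(e+y^2)$ for
$y=\sqrt n/m$. Then
\[
\mathcal R_2(n,m,0)\asymp\frac1{\sqrt n}+\frac1{m\min\{m,\log(e+n/m^2)\}} .
\]
For a fixed $\alpha>0$, we have $\ell\asymp\min\{m,\log(en)\}$, and for every $j$,
\[
\mathcal R_j(n,m,\alpha)\asymp\frac1{\sqrt n}+\frac1{\sqrt m\,\min\{m,\log(en)\}^{3/2}} .
\]
As $n$ grows with $m$ fixed, both rates become of order $m^{-2}$, in line with
Proposition~\ref{prop:width}. When $m$ is large relative to $\log n$, they are very different. Without
always-takers, a site's data can distinguish a first stage of order $1/m$ from a much smaller one. With
always-takers, this requires a first stage of order $1/\sqrt m$. Table~\ref{tab:rootn} shows the
consequences for root-$n$ estimation. Its first two rows follow by solving
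$\mathcal R_j\lesssim n^{-1/2}$ for $m$, and its last row follows from Theorem~\ref{thm:oracle} below.

\begin{table}[ht]
\centering
\caption{Order of $m$ that is necessary and sufficient for uniform root-$n$ estimation}
\label{tab:rootn}
\begin{tabular}{lccc}
\hline
& Variance & Third moment & $j$th moment\\
\hline
One-sided noncompliance & $n^{1/2}$ & $n^{2/3}$ & $n^{1-1/j}$\\
Two-sided noncompliance & $n/\log^3n$ & $n/\log^3n$ & $n/\log^3n$\\
Either, with $F\geq f_0$ for a fixed $f_0\in(0,1)$ & $\log n$ & $\log n$ & $\log n$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Role of the polynomial correction]
The constants in \eqref{eq:tuning} are chosen to keep the proof short, and they give $k=1$ at realistic
sample sizes. Then $\widehat G=\tau/a$. The proof shows that always using $k=1$ loses at most a factor
of order $\ell^{3/2}$. When sites are very small, the bounds of Section~\ref{sec:bounds} are the more
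relevant tool.
\end{remark}

\subsection{Sites with first stages bounded away from zero}

Let $\widetilde\kappa_j$ be the infeasible estimator that observes $(F_i,L_i)$ in each sampled site, and
replaces $\mu_p$ in \eqref{eq:kappa} by $\widetilde\mu_p=\sum_iW_iF_iL_i^p/\sum_iW_iF_i$.

\begin{theorem}[Logarithmic site sizes]\label{thm:oracle}
Fix $j\geq2$ and $f_0\in(0,1)$. Consider DGPs that satisfy Assumptions~\ref{ass:sampling}
and~\ref{ass:late}, with potential outcomes in $[0,1]$ and $F\geq f_0$ almost surely.
\begin{enumerate}
\item Let $m$ grow with $n$ so that $s\geq2f_0^{-2}\log n$, and use $k=1$ and $a=\lceil\sqrt s\rceil$ in
\eqref{eq:est}. Then $\sqrt n(\widehat\kappa_j-\widetilde\kappa_j)=o_{\Pp}(1)$ and
$\sqrt n(\widehat\kappa_j-\kappa_j)=O_{\Pp}(1)$, uniformly over DGPs with a common bound on $\E[w^2]$.
\item For every $m\geq2$, two such DGPs with $W=1$, $N_0=N_1=m$ and one-sided noncompliance generate the
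same distribution of the data, and have values of $\kappa_j$ that differ by at least
\[
c_jf_0^2\Big(\frac{1-f_0}{2e}\Big)^{m-1},\qquad c_j=2^{1-j}j!/j^j .
\]
Hence uniform root-$n$ estimation requires $m\gtrsim\log n$.
\end{enumerate}
\end{theorem}

The estimator in Point~1 uses neither $f_0$ nor $\alpha$. Appendix~\ref{app:inference} gives its
standard error.

\section{Conclusion}

The complier-weighted variance of LATEs is not point identified in general when sites are small, but it
can be bounded much more tightly than second moments allow. As sites grow, this variance and all higher
central moments can be estimated at the rate \eqref{eq:rate}, and no faster. The site sizes required for
root-$n$ estimation depend on whether some sites have very few compliers, and on whether control units
can access the treatment. We have not determined the exact constants in the minimax risk, or assessed
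the estimators' finite-sample performance.

\appendix

\section{Influence functions and inference}\label{app:inference}

Let $\widehat{\underline\sigma}^2_m$ be \eqref{eq:lb} with each moment in $\mathcal M_m$ replaced by the
weighted average across sites of its unbiased estimator from Section~\ref{sec:unbiased}. When $H$ is
nonsingular, let $\beta=H^{-1}h$ and
\[
V^*=\mathbf 1\{m\text{ even}\}I^2+2I\omega(F)\beta\trans Z-F\omega(F)(\beta\trans Z)^2
-2\,\LATE\,I+(\LATE^2-\lb_m)F .
\]
This is a linear combination of the monomials in $\mathcal M_m$. Let $\widehat V_i^*$ be the same
combination of their unbiased estimators in site $i$. With $\kappa_1=0$, define
\[
\psi_{m,i}=\frac{w_i\widehat V_i^*}{\FS},\qquad
\varphi_{j,i}=\frac{w_iF_i}{\FS}\big\{(L_i-\LATE)^j-\kappa_j-j\kappa_{j-1}(L_i-\LATE)\big\}.
\]
We obtain $\widehat\psi_{m,i}$ by replacing population parameters, including $\E[W]$, with their
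estimators. We obtain $\widehat\varphi_{j,i}$ in the same way, after expanding $\varphi_{j,i}$ in powers
of $L_i$ and replacing $F_iL_i^p$ with $U_{p,i}$.

\begin{theorem}\label{thm:clt}
\leavevmode
\begin{enumerate}
\item Fix $m$ and a DGP satisfying Assumptions~\ref{ass:sampling} and~\ref{ass:late}. If $H$ is
nonsingular and $\E[w^2(1+\eta_1^2\eta_2^2)]<\infty$, then
\[
\sqrt n(\widehat{\underline\sigma}^2_m-\lb_m)\overset d\longrightarrow N(0,\E[\psi_{m,i}^2]),\qquad
\frac1n\sum_i\widehat\psi_{m,i}^2\overset{\Pp}\longrightarrow\E[\psi_{m,i}^2].
\]
\item Under the conditions of Point~1 of Theorem~\ref{thm:oracle}, if the distribution of $(w,F,L)$ does
not vary with $n$ and $\E[w^2]<\infty$, then
\[
\sqrt n(\widehat\kappa_j-\kappa_j)\overset d\longrightarrow N(0,\E[\varphi_{j,i}^2]),\qquad
\frac1n\sum_i\widehat\varphi_{j,i}^2\overset{\Pp}\longrightarrow\E[\varphi_{j,i}^2].
\]
\end{enumerate}
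\end{theorem}

Wald intervals are therefore asymptotically valid when the limiting variances are positive. These results
should not be used to test that LATEs are constant: under that null, $H$ is singular for $m\geq3$ and
$\varphi_{j,i}=0$. The tests in \citet{dcd} cover that case.

\section{Proofs}\label{app:proofs}

Throughout, $\norm R=\E[R^2\mid S]^{1/2}$. In the proof of Theorem~\ref{thm:minimax}, $C$ denotes
constants that depend only on $(j,\overline w,\phi)$.

\subsection{Proof of Theorem~\ref{thm:bound}}

Let $\Gamma_m=\Theta_2-\underline\Theta_m=\FS(\sigma^2-\lb_m)$. We have
$\Theta_2=\mathbf 1\{m\text{ even}\}\E_w[I^2]+\E_w[F\omega(F)L^2]$ and $h=\E_w[F\omega(F)LZ]$. The
least-squares formula then gives
\begin{equation}\label{eq:gap}
\Gamma_m=\min_\beta\E_w[F\omega(F)(L-\beta\trans Z)^2]
=\min_{p,q}\E_w\big[F\omega(F)\{Lp(F)+q(F)\}^2\big]\geq0,
\end{equation}
where $p$ and $q$ range over polynomials of degree at most $d$ with $p(0)=1$. The second equality uses
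$IF^g=LF^{g+1}$. By rescaling, the last expectation is at least $p(0)^2\Gamma_m$ when $p(0)$ is
unrestricted.

We use the following result \citep{clr}. If a symmetric matrix $A(t)$ of real polynomials in one variable
is positive semidefinite at every $t\in\R$, then $A(t)=J(t)\trans J(t)$ for some rectangular matrix $J(t)$
of real polynomials.

\begin{lemma}\label{lem:sos}
Let $Q(f,l)=cfl^2+V(f,l)$ with $V\in\mathcal V_m$. If $Q\geq0$ on $(0,1]\times\R$, then $c\geq0$ and
$\E_w[Q(F,L)]\geq c\,\Gamma_m$.
\end{lemma}

\begin{proof}
Write $Q=fl^2A_2(f)+flA_1(f)+A_0(f)$, where $A_2$ and $A_1$ have degree at most $m-1$, $A_0$ has degree at
most $m$, and $A_2(0)=c$. Substitute $f=t^2/(1+t^2)$ and $l=v/t$ for $t\neq0$. Then
\[
\widetilde Q(t,v):=(1+t^2)^mQ=v^2\widetilde A_2(t^2)+tv\widetilde A_1(t^2)+\widetilde A_0(t^2),
\]
where the polynomials $\widetilde A_b$ satisfy the same degree bounds and $\widetilde A_2(0)=c$. By
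continuity, $\widetilde Q\geq0$ on $\R^2$. Viewing $\widetilde Q$ as a quadratic form in $(v,1)$, the cited
result gives a finite sum
\[
\widetilde Q(t,v)=\sum_r\{vp_r(t)+q_r(t)\}^2 .
\]
Comparing the coefficients on $v^2$ and $v^0$ shows that $\deg p_r\leq m-1$, $\deg q_r\leq m$, and
$c=\sum_rp_r(0)^2\geq0$.

The polynomial $\widetilde Q$ is invariant under $(t,v)\mapsto(-t,-v)$. Split each $vp_r(t)+q_r(t)$ into
its odd and even parts under this map, and average the last display over the map. The cross terms cancel.
Dropping the squares of the even parts gives
\[
\widetilde Q(t,v)\geq\sum_r\{v\widetilde p_r(t^2)+t\widetilde q_r(t^2)\}^2,
\]
where $\widetilde p_r(t^2)$ is the even part of $p_r$ and $t\widetilde q_r(t^2)$ is the odd part of $q_r$.
Both $\widetilde p_r$ and $\widetilde q_r$ have degree at most $d$. Let
$\overline p_r(f)=(1-f)^d\widetilde p_r(f/(1-f))$, and define $\overline q_r$ likewise. These are
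polynomials of degree at most $d$, and $\overline p_r(0)=p_r(0)$. Since $1/(1+t^2)=1-f$ and
$(1-f)^{m-1-2d}=\omega(f)$, dividing by $(1+t^2)^m$ yields
\[
Q(f,l)\geq\sum_rf\omega(f)\{l\overline p_r(f)+\overline q_r(f)\}^2
\]
for $f\in(0,1)$, and for $f=1$ by continuity. Taking expectations gives
$\E_w[Q]\geq\sum_rp_r(0)^2\Gamma_m=c\,\Gamma_m$.
\end{proof}

\paragraph{Point 1.}
If $(p,q)$ attains the minimum in \eqref{eq:gap}, then $f\omega(f)\{lp(f)+q(f)\}^2$ is nonnegative and equals
$fl^2$ plus an element of $\mathcal V_m\subset\mathcal V_{m+1}$. Lemma~\ref{lem:sos}, applied with $m+1$,
gives $\Gamma_m\geq\Gamma_{m+1}$.

Next, let $K$ be a polynomial of degree at most $m-1$ that is nonnegative on $[0,1]$, with $K(0)=1$. For any
$l_0\in\R$, Lemma~\ref{lem:sos} gives
\[
\Gamma_m\leq\E_w[FK(F)(L-l_0)^2].
\]
Taking $fK(f)=\{1-T_m(1-2f)\}/(2m^2)\in[0,m^{-2}]$ and $l_0=\E_w[L]$ gives $\Gamma_m\leq\Var_w(L)/m^2$
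whenever this variance is finite. Here $K(0)=1$ because $T_m'(1)=m^2$. For the remaining claims, take
$l_0=\LATE$.
\begin{itemize}
\item With $K(f)=(1-f)^{m-1}$, dominated convergence gives $\Gamma_m\to0$.
\item With $K(f)=\{T_d(y(f))/T_d(y(0))\}^2$ and $y(f)=(1+f_0-2f)/(1-f_0)$, we have
$T_d(y(0))=(\rho^d+\rho^{-d})/2$. Hence $K\leq4\rho^{2d}$ on $[f_0,1]$.
\item If $F$ takes at most $d$ values $f_r$, then $K(f)=\prod_r(1-f/f_r)^2$ gives $\Gamma_m=0$.
\end{itemize}

\paragraph{Point 2.}
Every finitely supported distribution of $(F,L)$ on $(0,1]\times\R$ arises from a DGP satisfying the
assumptions. Indeed, take $W=1$, a share $F$ of compliers, no always-takers, untreated outcomes equal to
$0$, and treated outcomes equal to $L$. It therefore suffices to show that for any
$\theta>\underline\Theta_m$, the vector $(\theta,\mathcal M_m)$ lies in the convex hull of
\[
\Big\{\big(fl^2,\ (f^g(fl)^b)_{b\leq2,\,1\leq g+b\leq m}\big):\ (f,l)\in(0,1]\times\R\Big\}.
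\]
Suppose it does not. The coordinate functions and the constant are linearly independent. The separating
hyperplane theorem thus yields a nonzero $Q=cfl^2+V\geq0$, with $V\in\mathcal V_m$, such that
$c\theta+\E_w[V]\leq0$. By Lemma~\ref{lem:sos}, $c\geq0$ and
\[
0\geq c\theta+\E_w[V]=\E_w[Q]+c(\theta-\Theta_2)\geq c(\theta-\underline\Theta_m).
\]
Hence $c=0$. Then $V=Q$ is nonzero and nonnegative, and $\E_w[V]\leq0$, so $V(F,L)=0$ almost surely. This
contradicts the hypothesis.

\paragraph{Point 3.}
Let $F'$ equal $f_*=\E_w[F(1-F)]/\E_w[1-F]$ with probability $\E_w[1-F]^2/\E_w[(1-F)^2]$, and equal $1$
otherwise. Since $\Var_w(F)>0$, both $f_*$ and this probability are in $(0,1)$. The first two moments of
$1-F'$ equal the weighted moments of $1-F$. Let $b_0+b_1F$ be the weighted linear projection of $I$ on
$(1,F)$, and let $I'=b_0+b_1F'+\zeta$. Here $\zeta=0$ when $F'=f_*$, and $\zeta=\pm\zeta_0$ with equal
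probabilities when $F'=1$. Choose $\zeta_0$ so that $\E[\zeta^2]$ equals the residual variance of the
projection. Then $(F',I')$ has moments $\mathcal M_2$. The ratio $L'=I'/F'$ is constant on $\{F'<1\}$, so
\eqref{eq:gap} gives $\Gamma_2=0$ for this distribution. It arises from a DGP as in Point~2.\qed

\subsection{Proof of Proposition~\ref{prop:width}}

The next two lemmas are also used in later proofs.

\begin{lemma}\label{lem:cheb}
For every $k\geq1$, we have $\pi/(4k^2)\leq\gamma_k\leq1/k^2$, $R_k(0)=0$ and $R_k'(0)=1$. Moreover:
\begin{enumerate}
\item $|R_k(x)|\leq\min\{\gamma_k,2x\}$ on $[0,1]$, and $|R_k(x)|\leq\gamma_k(4x)^k$ for $x\geq1$. The
absolute values of the coefficients of $P_k$ sum to at most $7^k$.
\item There is a signed measure $\nu_k$ on $k$ points of $(0,1]$ such that $|\nu_k|$ has mass one,
$\int x\,d\nu_k=\gamma_k$, and $\int x^g\,d\nu_k=0$ for $2\leq g\leq k$.
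\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $\gamma_k$ follow from $y\leq\tan y\leq4y/\pi$ on $[0,\pi/4]$. Let $c=\cos(\pi/(2k))$ and
$y(x)=c-(1+c)x$. Then $T_k(c)=0$ and $(1+c)T_k'(c)=(1+c)k/\sin(\pi/(2k))=1/\gamma_k$, which gives $R_k(0)$
and $R_k'(0)$.

On $[0,1]$ we have $|y(x)|\leq1$, so $|T_k(y(x))|\leq1$ and $|T_k'(y(x))|\leq k^2$. Thus $|R_k|\leq\gamma_k$
and $|R_k'|\leq2$. For $x\geq1$ we have $1\leq|y(x)|\leq2x$, so $|T_k(y(x))|\leq|2y(x)|^k\leq(4x)^k$. The
absolute coefficients of $y(x)$ sum to at most $3$. By induction from $T_{k+1}=2yT_k-T_{k-1}$, those of
$T_k(y(x))$ sum to at most $7^k$. This proves Point~1.

For any $0<x_1<\cdots<x_k$, the weights
\begin{equation}\label{eq:weights}
\upsilon_r=x_r^{-2}\prod_{r'\neq r}(x_{r'}-x_r)^{-1}
\end{equation}
have signs $(-1)^{r-1}$. They satisfy $\sum_r\upsilon_rx_r^g=0$ for $2\leq g\leq k$, because a divided
difference on $k$ points annihilates polynomials of degree at most $k-2$. Take
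$x_r=\{c-\cos(r\pi/k)\}/(1+c)\in(0,1]$, and let $\nu_k$ put mass $\upsilon_r/\sum_{r'}|\upsilon_{r'}|$ on
$x_r$. Since $R_k(x_r)=(-1)^{r-1}\gamma_k$, we obtain $\int x\,d\nu_k=\int R_k\,d\nu_k=\gamma_k$.
\end{proof}

Fix $j\geq2$. Let $\zeta_+$ and $\zeta_-$ be the positive and negative parts of the signed measure that puts
mass $2^{1-j}(-1)^{j-r}\binom jr$ on $r/j-1/2$, for $r=0,\ldots,j$. Both are probability distributions on
$[-1/2,1/2]$. Let $\nu$ be a finitely supported signed measure on $(0,1]$ such that $|\nu|$ has mass one, and
let $\delta\in(0,1]$. We define two distributions $\Pi_\pm$ of $(F,L)$. Under both, $x$ is drawn from $|\nu|$
and $F=\delta x$. Under $\Pi_+$, $L$ is drawn from $\zeta_+$ if $\nu(\{x\})>0$, and from $\zeta_-$ otherwise.
Under $\Pi_-$, the roles of $\zeta_+$ and $\zeta_-$ are exchanged.

\begin{lemma}\label{lem:pair}
For every function $\chi$ and integer $b\geq0$,
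\begin{equation}\label{eq:pair}
\int\chi(f)l^b\,d(\Pi_+-\Pi_-)=z_b\int\chi(\delta x)\,d\nu(x),
\end{equation}
where $z_b=0$ for $b<j$, $z_j=c_j=2^{1-j}j!/j^j$, and $|z_b|\leq2^{1-b}$. If $\delta=1$ and
$\int x^g\,d\nu=0$ for $2\leq g\leq m$, then $\Pi_+$ and $\Pi_-$ arise from two DGPs with $W=1$, $N_0=N_1=m$,
no always-takers and outcomes in $[0,1]$, which generate the same distribution of the data. Their values of
$\kappa_j$ differ by $c_j\int x\,d\nu/\FS$.
\end{lemma}

\begin{proof}
By construction, \eqref{eq:pair} holds with $z_b=\int l^b\,d(\zeta_+-\zeta_-)$, and $|z_b|\leq2^{1-b}$. This
integral is $2^{1-j}$ times a $j$th finite difference of $l^b$ with step $1/j$, which gives its values for
$b\leq j$.

For the second claim, let all untreated outcomes equal $1/2$, and let treated outcomes be Bernoulli with mean
$1/2+L$. The control arm's data are constant. A unit in the treatment arm takes one of three values, with
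probabilities $1-F$, $F/2+I$ and $F/2-I$. The distribution of the data thus depends only on the moments
$\E[F^{g+b}L^b]$ with $g+b\leq m$. By \eqref{eq:pair}, these agree under $\Pi_+$ and $\Pi_-$. Also by
\eqref{eq:pair}, $\Theta_0,\ldots,\Theta_{j-1}$ agree, and $\Theta_j$ differs by $c_j\int x\,d\nu$. The result
follows from \eqref{eq:kappa}.
\end{proof}

We now prove the proposition. By \eqref{eq:cheb},
\[
FL^2-I^2P_m(F)-B^2R_m(F)/2=(L^2-B^2/2)R_m(F).
\]
The right-hand side is at most $B^2\gamma_m/2$ in absolute value, which gives the inequality. For the
converse, apply Lemma~\ref{lem:pair} with $j=2$ and $\nu=\nu_m$, note that $c_2=1/4$, and multiply all outcomes
by $2B$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\subsubsection{Upper bound}

\begin{lemma}\label{lem:G}
Suppose that $\Pp(D_{0,1}=1\mid S)\leq\alpha$ and $ka^2\geq\alpha s$. Let
$\varepsilon=1-F\,\E[\widehat G\mid S]$. Then $|\varepsilon|\leq2$ and $F|\varepsilon|\leq\Delta/k^2$. Moreover,
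$\norm{\widehat G}\leq21/F$ if $F\geq\Delta$, and $\norm{\widehat G}\leq50^k/\Delta$ if $F<\Delta$.
\end{lemma}

\begin{proof}
All expectations are conditional on $S$. Let $x=F/\Delta$ and $\lambda=\E[M]$. The walk moves up by at most one
at each step, so $M\geq0$, and \eqref{eq:wald} gives $\lambda\in[0,1]$. Since $M$ and $\widehat P$ are
independent, \eqref{eq:wald} also gives
\begin{equation}\label{eq:eps}
\varepsilon=\lambda\{1-xP_k(x)\}=\lambda R_k(x)/x,\qquad F\varepsilon=\Delta\lambda R_k(x).
\end{equation}

Let $p_-=\Pp(\xi_1=-1)\leq\alpha$, so that $\Pp(\xi_1=1)=F+p_-$ and $\E[\xi_1^2]\leq F+2\alpha$. Each group mean
in $\widehat P$ uses at least $s/(2k)$ pairs. Its second moment is thus at most $F^2+2k(F+2\alpha)/s$. This is
at most $(F+\Delta)^2$, because $k/s\leq\Delta$ and $4k\alpha/s\leq4k^2a^2/s^2\leq\Delta^2$. The groups are
independent, so Minkowski's inequality and Lemma~\ref{lem:cheb} give
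\begin{equation}\label{eq:Pnorm}
\norm{\widehat P}\leq\Delta^{-1}7^k(1+x)^{k-2}.
\end{equation}
Next, as $a\geq1$,
\begin{equation}\label{eq:mgf}
\E[e^{-\xi_1/a}]=1-F(1-e^{-1/a})+p_-(e^{1/a}+e^{-1/a}-2)
\leq\exp\Big(-\frac F{2a}+\frac{2\alpha}{a^2}\Big).
\end{equation}
We have $M\leq(1-X_s/a)_+$. Since $(1+y)_+\leq e^y$ and $(1+y)_+^2\leq2e^y$,
\begin{equation}\label{eq:M}
\lambda\leq\E[e^{-X_s/a}],\qquad\E[M^2]\leq2\,\E[e^{-X_s/a}].
\end{equation}

Suppose that $x<1$. The bounds on $\varepsilon$ follow from \eqref{eq:eps} and Lemma~\ref{lem:cheb}. By
\eqref{eq:mgf} and \eqref{eq:M}, $\E[M^2]\leq2e^{2k}$. Also, $\tau/a\leq s/a=24k/\Delta$. With
\eqref{eq:Pnorm}, this gives $\Delta\norm{\widehat G}\leq24k+\sqrt2(14e)^k/4\leq50^k$.

Suppose that $x\geq1$. Then $2\alpha/a^2\leq2k/s=\Delta/(12a)\leq F/(4a)$. By \eqref{eq:mgf},
$\E[e^{-X_t/a}]\leq q^t$, where $q=e^{-F/(4a)}$ and $q^s=e^{-6kx}$. Therefore
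$\lambda|R_k(x)|\leq\gamma_k(4xe^{-6x})^k\leq\gamma_k$, and the bounds on $\varepsilon$ follow from
\eqref{eq:eps}. By \eqref{eq:Pnorm} and \eqref{eq:M},
\[
F\norm{M\widehat P}\leq\sqrt2\,\{7(1+x)e^{-3x}\}^k\leq\sqrt2 .
\]
Finally, $\Pp(\tau>t)\leq\Pp(X_t<a)\leq eq^t$ for $t<s$, and $1-q\geq F/(8a)$. Hence
\[
\E[\tau^2]=\sum_{t=0}^{s-1}(2t+1)\Pp(\tau>t)\leq\frac{2e}{(1-q)^2}\leq\frac{128e\,a^2}{F^2}.
\]
Thus $F\norm{\widehat G}\leq\sqrt{128e}+\sqrt2\leq21$.
\end{proof}

Potential outcomes lie in $[0,1]$, so $|L|\leq1$ and $|\kappa_j|\leq2^j$. If $m<3j$, then
$\mathcal R_j\geq m^{-2}\geq(3j)^{-2}$, and the estimator zero suffices. Suppose now that $m\geq3j$. The
choice \eqref{eq:tuning} satisfies the condition of Lemma~\ref{lem:G}.

For $1\leq p\leq j$, independence of the blocks gives $\E[U_p\mid S]=FL^p(1-\varepsilon)^{p-1}$. Hence
\[
|\E[U_p\mid S]-FL^p|\leq CF|\varepsilon|\leq C\Delta/k^2 .
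\]
Since $|I|\leq F$ and $|\eta_u|\leq1$, we also have $\norm{U_p}\leq(F+s^{-1/2})^p\norm{\widehat G}^{p-1}$. By
Lemma~\ref{lem:G}, this is at most $C(1+s^{-p/2}\Delta^{1-p})$ if $F\geq\Delta$, and at most
$C\,50^{jk}(\Delta+s^{-p/2}\Delta^{1-p})$ otherwise. The statistic $U_0$ is bounded and unbiased for $F$. Let
$\overline U_p=n^{-1}\sum_iw_iU_{p,i}$. As $w\leq\overline w$, for $0\leq p\leq j$,
\begin{equation}\label{eq:rmse}
\E[(\overline U_p-\Theta_p)^2]^{1/2}\leq
C\Big[\frac\Delta{k^2}+\frac1{\sqrt n}+\frac{50^{jk}\Delta}{\sqrt n}\big\{1+(s\Delta^2)^{-j/2}\big\}\Big].
\end{equation}

We show that the last term is at most $C\Delta/k^2$. By \eqref{eq:tuning},
\[
s\Delta^2\geq k^2a^2/s\geq\max\{1/m,\ \alpha,\ n^{-1/j}\}.
\]
If $k=1$, the claim follows from $(s\Delta^2)^{-j/2}\leq\sqrt n$. If $k\geq2$, then $e+\Lambda\geq e^{10jk}$, so
$\Lambda\geq e^{10jk}/2$. The factor in braces is at most $C(\alpha+1/m)^{-j/2}$. The last term is then at most
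$C\,50^{jk}\Delta\Lambda^{-1/2}\leq C\Delta(50/e^5)^{jk}\leq C\Delta/k^2$.

Next, $s\geq m/(6j)$ and $k\geq\ell/(20j)$. Therefore,
\[
\frac\Delta{k^2}=\frac{24a}{sk}\leq24\Big\{\frac1{sk}+\sqrt{\frac\alpha{sk^3}}+\frac1{\sqrt s\,n^{1/(2j)}}\Big\}
\leq C\,\mathcal R_j ,
\]
and the right-hand side of \eqref{eq:rmse} is at most $C\mathcal R_j$. Both $\mu_p$ and $\widehat\mu_p$ lie in
$[-1,1]$. Considering separately the cases $\overline U_0\geq\FS/2$ and $\overline U_0<\FS/2$ gives
\begin{equation}\label{eq:ratio}
|\widehat\mu_p-\mu_p|\leq\frac4{\FS}\big(|\overline U_p-\Theta_p|+|\overline U_0-\Theta_0|\big).
\end{equation}
The polynomial in \eqref{eq:kappa} is Lipschitz on $[-1,1]^j$, which completes the proof of the upper bound.

\subsubsection{Lower bound}

All DGPs below have $W=1$, $N_0=N_1=m$ and binary outcomes. We use Le Cam's two-point method. Suppose that, for
two DGPs, the $\chi^2$ divergence between the distributions of one site's data is at most $1/(2n)$. The
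divergence for $n$ sites is then at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. Under
one of the two DGPs, any estimator errs by at least half the difference between the two values of $\kappa_j$,
with probability at least $1/4$. It thus suffices to construct such pairs for the terms of \eqref{eq:rate}.

\paragraph{Step 1: the first term.}
Take perfect compliance and untreated outcomes equal to zero. Let all treated outcomes in a site equal $L$,
where $L$ is Bernoulli with mean $\theta$ across sites. Then
$\kappa_j=\theta(1-\theta)^j+(1-\theta)(-\theta)^j$ has derivative one at $\theta=0$. The derivative is thus at
least $1/2$ on $[0,2\theta_0]$, for some $\theta_0\in(0,1/4]$ depending only on $j$. The values $\theta_0$ and
$\theta_0(1+n^{-1/2})$ give a divergence of $\theta_0/\{n(1-\theta_0)\}\leq1/(2n)$, and values of $\kappa_j$
that are at least $\theta_0/(2\sqrt n)$ apart.

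\paragraph{Step 2: sites with few compliers.}
Let $\delta\in(0,1/4]$. For $f\in(0,\delta]$ and $|l|\leq1/2$, a site of type $(f,l)$ has shares $\alpha/4$ of
always-takers, $f$ of compliers, and $1-\alpha/4-f\geq1/2$ of never-takers. Treated outcomes have mean $1/2$
for all three groups. Untreated outcomes have mean $1/2-l$ for compliers and $1/2+fl/(1-\alpha/4-f)$ for
never-takers. All these means are in $[0,1]$, and the site has $(F,L)=(f,l)$.

In the control arm, $D$ and $Y$ are independent with means $\alpha/4$ and $1/2$, whatever the type. In the
treatment arm, the probabilities of $(D,Y)=(1,1),(1,0),(0,1),(0,0)$ are
\[
q_{f,l}=\Big(\frac{\alpha/4+f}2,\ \frac{\alpha/4+f}2,\ \frac{1-\alpha/4-f}2+fl,\ \frac{1-\alpha/4-f}2-fl\Big).
\]
Let $q_*=q_{\delta,0}$ and $\overline p=\alpha/4+\delta\leq1/2$. Summing over the four cells,
\begin{equation}\label{eq:inner}
\sum\frac{q_{f,l}\,q_{f',l'}}{q_*}
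=1+\frac{(f-\delta)(f'-\delta)}{\overline p(1-\overline p)}+\frac{4(fl)(f'l')}{1-\overline p}.
\end{equation}

Given $\nu$ and $\delta$, let $\Pi_\pm$ be as in Lemma~\ref{lem:pair}, and define two DGPs as follows. With
probability $\phi$, a site has perfect compliance and all its outcomes are zero. With probability $(1-\phi)/2$,
it has type $(\delta,0)$. With probability $(1-\phi)/2$, its type is drawn from $\Pi_\pm$. Both DGPs belong to
$\mathcal P(m,\alpha)$. By \eqref{eq:pair}, they share $\Theta_0,\ldots,\Theta_{j-1}$. Since $\FS\leq1$, their
values of $\kappa_j$ differ by at least
\begin{equation}\label{eq:sep}
\frac{1-\phi}2\,c_j\,\delta\int x\,d\nu .
\end{equation}
Both DGPs give probability $(1-\phi)/2$ to type $(\delta,0)$, and the control arm's distribution is the same for
all types. Their one-site divergence is therefore at most $\mathcal X/2$, where
\[
\mathcal X=\sum_y\frac{\{\int q_{f,l}^{\otimes m}(y)\,d(\Pi_+-\Pi_-)\}^2}{q_*^{\otimes m}(y)}
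\]
and $y$ ranges over the possible data from the treatment arm. Expanding the square shows that $\mathcal X$ is
the double integral of the $m$th power of \eqref{eq:inner} with respect to $\Pi_+-\Pi_-$. By the multinomial
theorem,
\[
\mathcal X=\sum_{g+b\leq m}\frac{m!}{g!\,b!\,(m-g-b)!}\,
\frac{4^b\{\int(f-\delta)^g(fl)^b\,d(\Pi_+-\Pi_-)\}^2}{\overline p^{\,g}(1-\overline p)^{g+b}} .
\]
Let $v_1=2m\delta^2/\overline p$ and $v_2=2m\delta^2\leq v_1$. Using \eqref{eq:pair} and
$1-\overline p\geq1/2$,
\begin{equation}\label{eq:chi}
\mathcal X\leq4\sum_{b\geq j,\ g+b\leq m}\frac{v_1^g\,v_2^b}{g!\,b!}\Big\{\int(x-1)^gx^b\,d\nu\Big\}^2 .
\end{equation}
Each integral in \eqref{eq:chi} is at most one in absolute value. It remains to choose $(\nu,\delta)$ such that
$\mathcal X\leq1/n$.

\paragraph{Step 3: the second term.}
Let $\nu$ be the point mass at one, and let $\delta=m^{-1/2}n^{-1/(2j)}/4$. Only the terms with $g=0$ remain in
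\eqref{eq:chi}, and $v_2=n^{-1/j}/8$. Hence $\mathcal X\leq4v_2^je^{v_2}\leq1/n$. The difference \eqref{eq:sep}
is of order $m^{-1/2}n^{-1/(2j)}$.

\paragraph{Step 4: the last two terms.}
In this step, let $k=\lceil\ell\rceil$, so that $k\leq\min\{m,2\ell\}$. Take
\[
\nu=\nu_k,\qquad\delta=c_*\Big(\frac km+\sqrt{\frac{\alpha k}m}\Big),\qquad c_*=\frac{e^{-j-2}}{12}.
\]
Then $\delta\leq1/4$. By Lemma~\ref{lem:cheb}, the terms of \eqref{eq:chi} with $g+b\leq k$ vanish. If $k=m$,
then $\mathcal X=0$. Otherwise $\ell=\log(e+\Lambda)$, so $e^k\geq\Lambda$. From
$\delta^2\leq2c_*^2(k^2/m^2+\alpha k/m)$ and $\overline p\geq\max\{c_*k/m,\alpha/4\}$, we obtain
\[
v_1\leq4c_*k+16c_*^2k\leq6c_*k,\qquad v_2\leq4c_*^2k^2(\alpha+1/m).
\]
Let $t=1/(12c_*)=e^{j+2}$, and multiply each remaining term of \eqref{eq:chi} by $t^{g+b-k}\geq1$. This gives
\[
\mathcal X\leq4t^{-k}(tv_2)^je^{t(v_1+v_2)}
\leq4e^{-(j+2)k}\Big(\frac{c_*k^2}3\Big)^j(\alpha+1/m)^je^k
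\leq e^{-k}(\alpha+1/m)^j\leq\frac1n,
\]
where the third inequality uses $k^2\leq e^k$. Finally,
\[
\delta\int x\,d\nu_k=\delta\gamma_k\geq\frac{\pi c_*}4\Big(\frac1{mk}+\sqrt{\frac\alpha{mk^3}}\Big).
\]
As $k\leq2\ell$, the difference \eqref{eq:sep} is at least a constant times the sum of the last two terms of
\eqref{eq:rate}. The largest of the bounds from Steps~1, 3 and~4 is at least $c\,\mathcal R_j$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Point 1.}
Here $\widehat G=\tau/a$ and $0\leq M\leq(1+s)\mathbf 1\{X_s<a\}$. Once $sf_0\geq a$, Hoeffding's inequality
gives $\Pp(X_s<a\mid S)\leq\exp\{-(sf_0-a)^2/(2s)\}$. Hence, for $n$ larger than a threshold that depends only
on $f_0$,
\[
\max\{\E[M\mid S],\ \E[M^2\mid S]\}\leq e^{-sf_0^2/3}\leq n^{-2/3}.
\]
By \eqref{eq:wald}, $\E[U_p\mid S]=FL^p(1-\E[M\mid S])^{p-1}$ for $p\geq1$. The conditional bias of every $U_p$
is thus at most $jn^{-2/3}$.

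Wald's second identity for the bounded stopping time $\tau$ gives
$\norm{X_\tau-F\tau}^2=\Var(\xi_1\mid S)\,\E[\tau\mid S]\leq a/F$. Since $F\tau/a-1=(F\tau-X_\tau)/a-M$,
\[
\norm{\widehat G-1/F}\leq f_0^{-1}\{(af_0)^{-1/2}+n^{-1/3}\}.
\]
Also, $\norm{\overline\eta_1-I}\leq s^{-1/2}$ and $\norm{U_0-F}\leq s^{-1/2}$. The factors of $U_p$ are
conditionally independent, and $|I|\leq1$ and $1/F\leq1/f_0$. Therefore
\begin{equation}\label{eq:L2}
\max_{0\leq p\leq j}\norm{U_p-FL^p}\leq\epsilon_n
\end{equation}
for a sequence $\epsilon_n\to0$ that depends only on $j$, $f_0$ and the sequence of values of $s$.

Let $\widetilde\Theta_p=n^{-1}\sum_iw_iF_iL_i^p$. Adding the squared bias and the variance,
\[
n\,\E[(\overline U_p-\widetilde\Theta_p)^2]\leq j^2n^{-1/3}+\E[w^2]\epsilon_n^2\longrightarrow0 .
\]
Moreover, $n\,\E[(\widetilde\Theta_p-\Theta_p)^2]\leq\E[w^2]$ and $\Theta_0\geq f_0$. As
$|\widetilde\mu_p|\leq1$, inequality \eqref{eq:ratio} also holds with $(\mu_p,\Theta_p,\FS)$ replaced by
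$(\widetilde\mu_p,\widetilde\Theta_p,\widetilde\Theta_0)$. The two versions of this inequality, together with the
Lipschitz property of \eqref{eq:kappa}, give both claims.

\paragraph{Point 2.}
Let $f_0=x_1<\cdots<x_m=1$ be equally spaced, and take the weights \eqref{eq:weights} with $k=m$. Evaluating the
partial fraction expansion of $\prod_r(x_r-x)^{-1}$ at $x=0$ gives $\sum_r\upsilon_rx_r=\prod_rx_r^{-1}\geq1$.
Furthermore,
\[
\sum_r|\upsilon_r|\leq f_0^{-2}\Big(\frac{m-1}{1-f_0}\Big)^{m-1}\sum_{r=1}^m\frac1{(r-1)!\,(m-r)!}
\leq f_0^{-2}\Big(\frac{2e}{1-f_0}\Big)^{m-1},
\]
because the inner sum equals $2^{m-1}/(m-1)!$ and $(m-1)!\geq\{(m-1)/e\}^{m-1}$. Apply Lemma~\ref{lem:pair} to
the measure $\nu$ that puts mass $\upsilon_r/\sum_{r'}|\upsilon_{r'}|$ on $x_r$, and use $\FS\leq1$. Uniform
root-$n$ estimation requires the resulting difference to be $O(n^{-1/2})$, and hence $m\gtrsim\log n$.\qed

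\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph{Point 1.}
The bound $\lb_m$ is homogeneous of degree zero in $\mathcal M_m$, so the normalization of the weights does not
affect its estimator. We may therefore estimate $\mathcal M_m$ by the sample mean of $w_i$ times the site-level
estimators. These variables are i.i.d. They are square integrable by Jensen's inequality, because
$|\xi_u|\leq1$ and $\E[\eta_1^2\mid S]\leq1+\E[\eta_1^2\eta_2^2\mid S]$. When $H$ is nonsingular, $\lb_m$ is
continuously differentiable in $\mathcal M_m$, with
\begin{align*}
\mathrm d(h\trans H^{-1}h)&=2\beta\trans\mathrm dh-\beta\trans(\mathrm dH)\beta,\\
\FS\,\mathrm d\lb_m&=\mathrm d\underline\Theta_m-2\,\LATE\,\mathrm d\Theta_1+(\LATE^2-\lb_m)\,\mathrm d\Theta_0 .
\end{align*}
Homogeneity implies $\E[\psi_{m,i}]=0$, and the central limit theorem and the delta method give the normal
limit. Finally, $\widehat\psi_{m,i}$ is a linear combination of finitely many square-integrable i.i.d.\
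variables, with coefficients that converge in probability to those of $\psi_{m,i}$. The law of large numbers
then gives consistency of the variance estimator.

\paragraph{Point 2.}
The estimator $\widetilde\kappa_j$ is a smooth function of the sample means of the square-integrable variables
$w_iF_iL_i^p$. The delta method gives
$\sqrt n(\widetilde\kappa_j-\kappa_j)=n^{-1/2}\sum_i\varphi_{j,i}+o_{\Pp}(1)$, and the normal limit follows from
Theorem~\ref{thm:oracle}. By \eqref{eq:L2} and Markov's inequality,
$n^{-1}\sum_iw_i^2(U_{p,i}-F_iL_i^p)^2=o_{\Pp}(1)$ for every $p\leq j$. The estimated coefficients in
$\widehat\varphi_{j,i}$ are consistent, so $n^{-1}\sum_i(\widehat\varphi_{j,i}-\varphi_{j,i})^2=o_{\Pp}(1)$. The
Cauchy--Schwarz inequality and the law of large numbers complete the proof.\qed

\end{document}
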